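# Variance reduction for Riemannian non-convex optimization with average Lipschitz gradients: the exact oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Gao analyse Riemannian variance reduction for component functions with bounded gradients and Hessians whose gradients are Lipschitz on average. Their proof needs the Lipschitz bound in mean square. Passing from the mean to the mean square costs a factor $\sqrt\kappa$, where $\kappa$ is the ratio of the worst-case to the average Lipschitz constant. We introduce a Riemannian stochastic dithered gradient method (R-SDG) whose complexity depends on $\kappa$ only logarithmically. With no Hessian bound at all, it needs $\mathcal O(\epsilon^{-3}\log(1/\epsilon))$ stochastic gradients. We also prove a lower bound for all randomized algorithms that matches up to a universal constant, logarithm included, in both the finite-sum and the online setting.

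**Index terms:** Riemannian optimization, non-convex optimization, variance reduction, average Lipschitzness, oracle complexity.

## I. Introduction

We seek an approximate stationary point of a smooth non-convex function on a Riemannian manifold $\mathcal M$,

$$\min_{x\in\mathcal M} f(x):=\mathbb E_i[f_i(x)].\tag{1}$$

In the finite-sum setting $i$ is uniform on $[n]$. In the online setting it follows an arbitrary distribution, and we put $n=\infty$.

Riemannian stochastic gradient descent (R-SGD) [2] needs $\mathcal O(\epsilon^{-4})$ component gradients to reach gradient norm $\epsilon$. Variance reduction came to manifolds with R-SVRG [3] and R-SRG [4]. The rates $\mathcal O(n+\sqrt n\,\epsilon^{-2})$ and $\mathcal O(\epsilon^{-3})$ of SPIDER [5] were then obtained for R-SPIDER [6], [7], for R-SRG and its adaptive batch size version R-AbaSRG by Han and Gao [1], and for R-PAGE [8]. These rates are optimal when gradients are Lipschitz in mean square [5], [9]. The finite-sum rate remains optimal when every component is smooth [10].

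The hypotheses stated in [1] are different. They bound component gradients by $G$, component Hessians by $H$ and the variance by $\sigma^2$. The Lipschitz constant $L_l$ controls only the *first* moment of gradient differences. The proofs of Lemmas 1 and 2 in [1] apply this bound to the *second* moment. The complexities of [1] are therefore established with the root-mean-square constant in place of $L_l$, and that constant can be as large as $\sqrt{L_lH}$.

The distinction matters. In Euclidean space, Fradin et al. [11] show that bounded variance together with a Lipschitz bound in the $q$-th moment leads to complexity $\epsilon^{-2-2/q}$ for zero-respecting methods. This tends to the SGD rate as $q\to1$.

To compare results, let $\Delta$ be the initial gap, $L$ the smoothness constant of $f$ and $\theta$ the vector transport error. Put

$$\Theta:=L+L_l+\theta G,\quad \kappa:=\max\Big\{1,\frac{H+\theta G}{\Theta}\Big\},\quad N:=\min\Big\{n,\frac{\sigma^2}{\epsilon^2}\Big\},\quad \Psi:=\min\{N,\sqrt{\kappa N}\}.\tag{2}$$

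In these parameters, the best published guarantee we know of is $\mathcal O(N+\Theta\Delta\Psi/\epsilon^2)$. Optimizing the bound of [11] over $q$ does not improve it. We show that the true complexity has order

$$N+\frac{\Theta\Delta G}{\epsilon^3}\log\Big(1+\frac{\epsilon\Psi}{G}\Big).\tag{3}$$

The earlier guarantee is what (3) becomes when $\log(1+x)$ is replaced by $x$.

**Table I.** Factor multiplying $\Theta\Delta/\epsilon^2$ in the oracle complexity under Assumption 1.

| Method | General | Online, $G\asymp\sigma$ |
|---|---|---|
| Mini-batch R-SGD | $N$ | $\sigma^2/\epsilon^2$ |
| R-SPIDER, R-SRG, R-AbaSRG [1], [6], [7] | $\sqrt{\kappa N}$ | $\sqrt\kappa\,\sigma/\epsilon$ |
| This work, upper and lower bound | $\frac G\epsilon\log(1+\frac{\epsilon\Psi}G)$ | $\frac\sigma\epsilon\log(1+\min\{\sqrt\kappa,\frac\sigma\epsilon\})$ |

Our **main contributions** are as follows.

- We propose R-SDG, which attains (3) with a general retraction and vector transport. The bound remains finite when $H=\infty$.
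- We estimate gradient increments at all dyadic time lags for the cost of a single lag. The tools are a random threshold attached to each sample and an exactly unbiased reuse of Poisson samples.
- We prove that (3) is a lower bound for every randomized algorithm. In particular, no bound that is independent of curvature, as those of [1] are, can omit the logarithm.

## II. Preliminaries

The manifold is finite dimensional, and $\|\cdot\|$ is its Riemannian norm. For a retraction $R$ and $y=R_x(\xi)$, we write $P_x^y$ for parallel transport along $t\mapsto R_x(t\xi)$ and $\mathcal T_x^y$ for the vector transport. As in [1], $\mathcal T_x^y$ is a linear isometry. For a batch $\mathcal I$, $\operatorname{grad}f_{\mathcal I}$ is the average of its component gradients.

A *Poisson sample of rate $\lambda$* from a distribution $\mathsf Q$ consists of a Poisson$(\lambda)$ number of independent draws from $\mathsf Q$. We use two standard facts [12].

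- **(P1)** Its restrictions to disjoint sets are independent Poisson processes, with intensity $\lambda\mathsf Q$ restricted to those sets.
- **(P2)** For bounded vector-valued $\phi$, the sum $\lambda^{-1}\sum_\omega\phi(\omega)$ has mean $\int\phi\,d\mathsf Q$ and variance $\lambda^{-1}\int\|\phi\|^2d\mathsf Q$.

## III. Overview of algorithms

### A. Recursive and multi-scale estimators

R-SRG and R-SPIDER begin an epoch with a large batch gradient and continue with

$$v_t=\operatorname{grad}f_{\mathcal I_t}(x_t)-\mathcal T_{x_{t-1}}^{x_t}\big(\operatorname{grad}f_{\mathcal I_t}(x_{t-1})-v_{t-1}\big).\tag{4}$$

Nested [13] and binary tree [14], [15] estimators instead use reference points at several time scales.

Under our assumptions, an increment over $2^j$ steps of length $\epsilon/\Theta$ has variance $\mathcal O(2^jG\epsilon)$. With $J$ scales, the usual tree calculation asks for variance $\epsilon^2/J$ at each scale and pays for each scale separately. This gives $J^2G/\epsilon$ gradients per step. We remove one factor $J$ and prove that the other is necessary.

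### B. Dithering and sample reuse

We round the gradient difference between the current point and the snapshot either to zero or to a vector of fixed length. This is unbiased sparsification in the spirit of [16]. Each sample keeps the same random threshold over time, as in coordinated survey sampling [17]. Most samples round to zero and are dropped after two oracle calls. Only the others are evaluated at all $J$ lags.

This procedure misses samples that were non-zero earlier and are zero now. To account for them, we keep a second sample and follow it forward in time. Reusing samples would normally introduce bias. We avoid this by letting each retained sample enter the estimator at most once.

## IV. Assumptions and definitions

**Assumption 1.** The iterates stay in a set $\mathcal X\subseteq\mathcal M$, and $f(\tilde x^0)-\inf_{\mathcal X}f\le\Delta$. For all $x$ and $y=R_x(\xi)$ in $\mathcal X$, write $D_i:=\|\operatorname{grad}f_i(y)-P_x^y\operatorname{grad}f_i(x)\|$. Then:

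1. $\|\operatorname{grad}f_i(x)\|\le G$ for all $i$, and $\mathbb E_i\operatorname{grad}f_i(x)=\operatorname{grad}f(x)$.
2. $\mathbb E_i\|\operatorname{grad}f_i(x)-\operatorname{grad}f(x)\|^2\le\sigma^2$.
3. $f(y)\le f(x)+\langle\operatorname{grad}f(x),\xi\rangle+\frac L2\|\xi\|^2$.
4. $\mathbb E_iD_i\le L_l\|\xi\|$.
5. $D_i\le H\|\xi\|$ for all $i$, where $H=\infty$ is allowed.
6. $\|\mathcal T_x^yv-P_x^yv\|\le\theta\|\xi\|\|v\|$ for all $v\in T_x\mathcal M$.

This is Assumption 1 of [1] without invertibility of $R$ or second derivatives, and with the Hessian bound written along retraction curves. For the exponential map, item 5 follows from $\|\operatorname{Hess}f_i\|\le H$. For other retractions, $H$ also absorbs a bound on the speed of these curves.

We assume $\epsilon\le\sigma\le G$. This loses nothing: the variance is at most $G^2$, a smaller $\sigma$ can be raised to $\epsilon$, and every point is a solution if $G\le\epsilon$.

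**Definition 1.** As in [1], an output $x$ is *$\epsilon$-accurate* if $\mathbb E\|\operatorname{grad}f(x)\|\le\epsilon$. One incremental first-order (IFO) call returns $\operatorname{grad}f_i(x)$ for one pair $(i,x)$. A sampled index may be queried again later. The IFO complexity is the expected number of calls.

**Example.** On the unit sphere with the exponential map, take the smoothed absolute loss $f_i(x)=\ell(\langle a_i,x\rangle-y_i)$ with $\ell(r)=\sqrt{r^2+\delta^2}$. Let $\|a_i\|\le1$, and let $y_i$ be uniform on $[-2,2]$ and independent of $a_i$. Then

$$\operatorname{Hess}f_i(x)[\xi]=\ell''\langle a_i,\xi\rangle(I-xx^\top)a_i-\ell'\langle a_i,x\rangle\xi.$$

Since $\mathbb E\ell''\le1/2$, we may take $G=1$, $L=L_l=3/2$ and $H=1+1/\delta$. However, $\mathbb E(\ell'')^2\asymp1/\delta$ as $\delta\to0$. For a fixed non-degenerate law of $a_i$, the mean-square analyses thus give $\delta^{-1/2}\epsilon^{-3}$. Bound (3) gives $\epsilon^{-3}\log\min\{1/\delta,1/\epsilon\}$.

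## V. Riemannian SDG

An epoch has $mq$ steps, where $m=2^J$. The iterates $x_{uq}$ with $1\le u<m$ are called *checkpoints*. Let $\mathcal S_t:=\mathcal T_{x_{t-1}}^{x_t}\cdots\mathcal T_{x_0}^{x_1}$, which is an isometry from $T_{x_0}\mathcal M$ to $T_{x_t}\mathcal M$.

A *marked sample* $\omega=(i,U,\ell)$ has three independent entries:

- a component index $i$;
- a threshold $U$, uniform on $(0,2G)$;
- a delay $\ell\in\{0,1,\dots\}$ with probabilities $p_\ell=\frac13(\frac23)^\ell$.

Call its law $\mathsf Q$. For $u\ge1$ define

$$Y_u:=\mathcal S_{uq}^{-1}\operatorname{grad}f_i(x_{uq})-\operatorname{grad}f_i(x_0),\qquad Z_u:=2G\frac{Y_u}{\|Y_u\|}\mathbb 1_{\{\|Y_u\|>U\}},$$

and put $Y_u=Z_u=0$ for $u\le0$. For $r\ge1$ define the *exit sets*

$$E_{r,j}:=\big\{\omega:\ Z_r\ne0,\ \ Z_{r+2^j}=0,\ \ \#\{0\le k<j:Z_{r+2^k}=0\}=\ell\big\}.$$

For fixed $r$ they are disjoint, because the count increases after every zero.

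At checkpoint $u$ we draw independent Poisson samples $\mathcal A_u$ and $\mathcal P_u$ of rate $\lambda$ from $\mathsf Q$. For $0\le j\le J$ we set

$$d_{u,j}:=\frac1\lambda\sum_{\omega\in\mathcal A_u}(Z_u-Z_{u-2^j})\mathbb 1_{\{Z_u\ne0\}}-\frac1\lambda\sum_{\omega\in\mathcal P_{u-2^j}\cap E_{u-2^j,j}}\frac{Z_{u-2^j}}{p_\ell}.\tag{5}$$

The second sum is absent when $u\le2^j$. Finally, let $c_j=2^{-j-1}$ for $j<J$ and $c_J=2^{-J}$.

**Algorithm 1 (R-SDG).** The inputs are $\tilde x^0$, a step length $h$, and $T,q,J,B,b,\lambda$. Run epochs $s=1,2,\dots$, stopping as soon as $T$ steps have been taken in total.

1. Set $x_0=\tilde x^{s-1}$. Draw a batch $\mathcal B$ of size $B$, without replacement in the finite-sum setting, and set $v_0=\operatorname{grad}f_{\mathcal B}(x_0)$.
2. For $t=0,\dots,mq-1$:
   - If $t=uq$ with $u\ge1$, draw $\mathcal A_u$ and $\mathcal P_u$, compute (5), and set
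   $$v_t=\mathcal S_t\Big(v_0+\sum_{r=1}^u\ \sum_{0\le j\le J:\ 2^j>u-r}c_jd_{r,j}\Big).$$
   - If $q$ does not divide $t$, compute $v_t$ by (4) with $b$ fresh independent indices.
   - Set $x_{t+1}=R_{x_t}(-hv_t/\|v_t\|)$, with a zero step if $v_t=0$.
3. Set $\tilde x^s=x_{mq}$.

The output $\tilde x$ is uniform among the $T$ points from which a step was taken.

For $J=0$ the method reduces to normalized R-SRG. Below, terms containing $\lambda$ are omitted when $J=0$, and terms containing $b$ are omitted when $q=1$.

**Lemma 1 (Gradient estimation error bound).** *Under Assumption 1, every iteration of Algorithm 1 satisfies*

$$\mathbb E\|v_t-\operatorname{grad}f(x_t)\|^2\le\mathcal E:=\mathbb 1_{\{B<n\}}\frac{\sigma^2}B+\frac{1800\,G\Theta hqJ}{\lambda}+\frac{(q-1)\kappa\Theta^2h^2}{b}.$$

**Theorem 1 (Convergence analysis of R-SDG).** *Under Assumption 1,*

$$\mathbb E\|\operatorname{grad}f(\tilde x)\|\le\frac\Delta{Th}+\frac{Lh}2+2\sqrt{\mathcal E},$$

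*and the expected number of IFO calls is at most*

$$B+(T-1)\Big[\frac B{mq}+2b+\frac\lambda q\Big(4+\frac{Jmq\Theta h}G\Big)\Big].\tag{6}$$

**Corollary 1.1 (IFO complexity of R-SDG).** *Let $M=G/\epsilon$. Choose $q$ and $J$ as follows.*

- *If $\Psi\le M$, take $q=\lceil N/\Psi\rceil$ and $J=0$.*
- *If $\Psi>M$, take $q=\max\{1,\lfloor M/\kappa\rfloor\}$ and the least $J\ge1$ with $J2^J\ge N/(Mq)$.*

*Set*

$$h=\frac\epsilon{2\Theta},\quad T=\Big\lceil\frac{8\Theta\Delta}{\epsilon^2}\Big\rceil,\quad B=\min\{n,\lceil48N\rceil\},\quad b=\lceil12\kappa(q-1)\rceil,\quad\lambda=43200\,MqJ.$$

*Then $\tilde x$ is $\epsilon$-accurate. In both settings the IFO complexity is, with a universal constant,*

$$\mathcal O\Big(N+\frac{\Theta\Delta G}{\epsilon^3}\log\Big(1+\frac{\epsilon\Psi}G\Big)\Big).$$

The proofs are in Appendix II. In the online setting the logarithm is at most $\log(1+\sqrt\kappa)$. The rate $\epsilon^{-3}$ therefore holds with the first-moment constant $L_l$, and $H$ appears only inside a logarithm. When $H=\infty$, the logarithm is at most $\log(1+\sigma/\epsilon)$. For finite sums with $H=\infty$, the factor $n$ of full gradient descent becomes $(G/\epsilon)\log(1+n\epsilon/G)$.

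The batch size adaptation of [1] reduces the cost of snapshot gradients and leaves the inner-loop cost unchanged. It therefore does not affect the comparison in Table I. On the other hand, if the actual root-mean-square constant is known to be $\mathcal O(\Theta)$, the bound of [1] applies with that constant and R-SDG offers no gain.

## VI. Lower bound under exponential map and parallel transport

In this section an algorithm may be randomized, knows the manifold, may query any index at any point, and receives function values as well as gradients.

**Theorem 2 (Matching lower bound).** *There are universal constants $c,C_0>0$ with the following property. Let $L=L_l\le H\le\infty$, $\theta=0$, $\epsilon\le\sigma\le G$, $N\ge C_0$ and $L\Delta\ge C_0\epsilon^2$. Then there is a complete manifold $\mathcal M$ for which the following holds.*

*Consider the problems with $C^\infty$ components that satisfy Assumption 1 on $\mathcal X=\mathcal M$ with the exponential map and parallel transport. Any algorithm that is $\epsilon$-accurate on all of them has, on at least one, IFO complexity at least*

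$$c\Big(N+\frac{L\Delta G}{\epsilon^3}\log\Big(1+\frac{\epsilon\Psi}G\Big)\Big).$$

The proof is in Appendix III. For the second term, $\mathcal M$ is a rescaled product of a hyperbolic space and a sphere, both of high dimension.

The hyperbolic factor acts as a clock that cannot be advanced by guessing. Each tick switches on a new hidden vector, which is seen only through a few noisy components. To pass the next tick, the algorithm must know the older hidden vectors to increasing precision. There are $J$ age scales, and they share the error budget $\epsilon^2$. This produces the logarithm.

Several ingredients come from earlier work. Chains with random hidden directions are from [18], rarely informative components from [9], and a weak signal spread over many components from [10]. Negative curvature was used for geodesically convex lower bounds in [19], [20].

The instances satisfy every item of Assumption 1 of [1] except global invertibility of the retraction, which the R-AbaSRG proof does not use. Hence the second moment in that proof cannot simply be replaced by the first.

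## VII. Conclusions

We determined the oracle complexity of problem (1) under average Lipschitzness, up to a universal constant, in terms of $n,\sigma,G,\kappa,\Theta,\Delta$ and $\epsilon$.

The results concern IFO calls only. R-SDG stores the path of an epoch and uses more vector transports than R-SRG, and we have not optimized its constants or tested it numerically. The lower bound does not separate the three summands of $\Theta$. It also uses curvature, and we leave open whether the full logarithm is needed in flat space.

## Appendix I. Useful lemmas

**Lemma 2 (Lipschitzness with vector transport).** *Let $D_i':=\|\operatorname{grad}f_i(y)-\mathcal T_x^y\operatorname{grad}f_i(x)\|$. Under Assumption 1,*

$$\mathbb E_iD_i'\le\Theta\|\xi\|,\qquad\mathbb E_i(D_i')^2\le\kappa\Theta^2\|\xi\|^2.$$

*Proof.* As in [1], items 1 and 6 give $D_i'\le D_i+\theta G\|\xi\|$. Item 4 then yields the first claim. Item 5 yields $D_i'\le\kappa\Theta\|\xi\|$, and multiplying the two bounds gives the second claim. ∎

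**Lemma 3 (Dithering).** *Fix any path of an epoch, and put $a=\Theta hq$. For $u\ge0$ and any $u'\le u$,*

$$\mathbb E_{\mathsf Q}Z_u=\mu_u:=\mathcal S_{uq}^{-1}\operatorname{grad}f(x_{uq})-\operatorname{grad}f(x_0),$$

$$\mathsf Q(Z_u\ne0)\le\frac{au}{2G},\qquad\mathbb E_{\mathsf Q}\|Z_u-Z_{u'}\|^2\le6Ga(u-u').$$

*Proof.* Isometry, Lemma 2 and the triangle inequality along the path give $\mathbb E_i\|Y_u-Y_{u'}\|\le a(u-u')$. Since $\|Y_u\|\le2G$, the event $Z_u\neq0$ has probability $\|Y_u\|/(2G)$ given $i$. This proves the first two claims.

For the third, let $Y,Y'$ have norms $\alpha\ge\beta$ and unit directions $e,e'$, and let $Z,Z'$ be their roundings. Then

$$\mathbb E_U\|Z-Z'\|^2=2G\big(\alpha-\beta+\beta\|e-e'\|^2\big).$$

The identity $\|Y-Y'\|^2=(\alpha-\beta)^2+\alpha\beta\|e-e'\|^2$ shows that $\alpha-\beta$ and $\beta\|e-e'\|$ are both at most $\|Y-Y'\|$. As $\|e-e'\|\le2$, the display is at most $6G\|Y-Y'\|$. Now average over $i$. ∎

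**Lemma 4 (Reconstruction from dyadic lags).** *If $\mu_r=0$ for $r\le0$ and $1\le u<2^J$, then*

$$\mu_u=\sum_{r=1}^u\ \sum_{0\le j\le J:\ 2^j>u-r}c_j(\mu_r-\mu_{r-2^j}).$$

*Proof.* Let $\bar\mu_j=2^{-j}\sum_{u-2^j<r\le u}\mu_r$. Then $\bar\mu_0=\mu_u$ and

$$\bar\mu_j-\bar\mu_{j+1}=2^{-j-1}\sum_{u-2^j<r\le u}(\mu_r-\mu_{r-2^j}).$$

Sum over $j<J$. The remainder $\bar\mu_J$ is the term $j=J$, because $\mu_{r-2^J}=0$. ∎

## Appendix II. Convergence analysis for R-SDG

**Proof of Lemma 1.** Fix an epoch.

*Step 1: the filtration.* Let $\mathcal F_u$ be generated by

- the earlier epochs, the batch $\mathcal B$, and the mini-batches drawn before step $uq$;
- the samples $\mathcal A_r$ with $r<u$;
- the restrictions $\mathcal P_r\cap E_{r,j}$ with $r+2^j<u$.

The algorithm also inspects other points of $\mathcal P_r$, but they do not enter (5) before checkpoint $u$. Hence $x_0,\dots,x_{uq}$ and the sets $E_{u-2^j,j}$ are $\mathcal F_u$-measurable.

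We claim that, given $\mathcal F_u$, the restrictions of the $\mathcal P_r$ to the complements of $\bigcup_{j:\,r+2^j<u}E_{r,j}$ are independent Poisson processes of intensity $\lambda\mathsf Q$ on those complements. This holds for $u=1$.

Suppose it holds for $u$. Given $\mathcal F_u$, each newly used set $E_{u-2^j,j}$ is fixed and is disjoint from the sets used earlier for the same sample. By (P1), observing the points in it does not change the law of the remainder. All other randomness in $\mathcal F_{u+1}$ is fresh. The claim follows by induction.

*Step 2: the mean of $d_{u,j}$.* By Step 1, (P2) applies conditionally to both sums in (5), and the two sums are conditionally independent. Write $r=u-2^j$. The count in the definition of $E_{r,j}$ depends on $(i,U)$ only. Averaging over $\ell$ therefore cancels the weight $1/p_\ell$, and

$$\mathbb E[d_{u,j}\mid\mathcal F_u]=\mathbb E_{\mathsf Q}\big[(Z_u-Z_r)\mathbb 1_{\{Z_u\ne0\}}\big]-\mathbb E_{\mathsf Q}\big[Z_r\mathbb 1_{\{Z_u=0\}}\big]=\mu_u-\mu_r.$$

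*Step 3: the variance of $d_{u,j}$.* By Lemma 3, the first sum in (5) has conditional variance at most $6Ga2^j/\lambda$.

A point of $E_{r,j}$ with delay $\ell$ has $\ell+1$ zeros among $Z_{r+2^0},\dots,Z_{r+2^j}$. Thus $Z_{r+2^k}=0$ for some $k\le j-\ell$, and

$$\|Z_r\|^2\le\sum_{k\le j-\ell}\|Z_r-Z_{r+2^k}\|^2.$$

By Lemma 3 again, the second sum has conditional variance at most

$$\frac1\lambda\sum_{\ell=0}^j\frac{12Ga\,2^{j-\ell}}{p_\ell}\le\frac{36Ga\,2^j}\lambda\sum_{\ell\ge0}\Big(\frac34\Big)^\ell=\frac{144Ga\,2^j}\lambda.$$

So $\zeta_{u,j}:=d_{u,j}-(\mu_u-\mu_{u-2^j})$ has conditional mean zero and conditional second moment at most $150Ga2^j/\lambda$.

*Step 4: checkpoints.* By Lemma 4,

$$\mathcal S_{uq}^{-1}\big(v_{uq}-\operatorname{grad}f(x_{uq})\big)=v_0-\operatorname{grad}f(x_0)+\sum_{r=1}^u\ \sum_{j\le J:\,2^j>u-r}c_j\zeta_{r,j}.$$

The inner sums are martingale differences in $r$, all lying in $T_{x_0}\mathcal M$. By Minkowski's inequality and $c_j\le2^{-j}$, the $r$-th has second moment at most

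$$\frac{150Ga}\lambda\Big(\sum_{j:\,2^j\ge u-r+1}2^{-j/2}\Big)^2\le\frac{1800\,Ga}{\lambda(u-r+1)}.$$

Here we used $(1-2^{-1/2})^{-2}<12$. The snapshot error has second moment at most $\mathbb 1_{\{B<n\}}\sigma^2/B$. Since $\sum_{1\le k<2^J}1/k\le J$, orthogonality gives the first two terms of $\mathcal E$.

*Step 5: other iterations.* Update (4) transports the previous error isometrically and adds a conditionally centred term. By Lemma 2, that term has variance at most $\kappa\Theta^2h^2/b$. At most $q-1$ such updates follow a snapshot or checkpoint. ∎

**Proof of Theorem 1.** We use the standard descent argument for normalized steps. Put $e_t=v_t-\operatorname{grad}f(x_t)$. Then

$$\langle\operatorname{grad}f(x_t),v_t/\|v_t\|\rangle\ge\|v_t\|-\|e_t\|\ge\|\operatorname{grad}f(x_t)\|-2\|e_t\|,$$

also when $v_t=0$ and the direction is zero. Item 3 of Assumption 1 gives

$$f(x_{t+1})\le f(x_t)-h\|\operatorname{grad}f(x_t)\|+2h\|e_t\|+Lh^2/2.$$

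Summing over all $T$ steps and applying Lemma 1 proves the first claim.

Each point of $\mathcal A_u$ or $\mathcal P_u$ costs two calls to compute $Z_u$. It is dropped if $Z_u=0$. Otherwise it is evaluated at no more than $J$ other checkpoints. Both samples are independent of the path up to $x_{uq}$. By Lemma 3, their expected total cost is at most $2\lambda(2+Jam/(2G))$.

After the first iteration there are at most $(T-1)/q$ checkpoints and at most $(T-1)/(mq)$ snapshots. Every other iteration costs $2b$ calls. This gives (6). ∎

**Proof of Corollary 1.1.** Each term of $\mathcal E$ is at most $\epsilon^2/48$. Theorem 1 therefore gives accuracy $\epsilon/4+\epsilon/4+\epsilon/2$. Since $B\le49N$ and $T-1\le8\Theta\Delta/\epsilon^2$, it remains to bound the bracket in (6) by $\mathcal O(M\log(1+\Psi/M))$.

*Case $\Psi\le M$.* We have $B/q\le49\Psi$. If $q>1$, then $\Psi=\sqrt{\kappa N}$, and so $b\le1+12\kappa N/\Psi\le13\Psi$. Finally, $\Psi\le2M\log(1+\Psi/M)$.

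*Case $\Psi>M$.* Put $X=N/(Mq)$. We have

$$\max\{1,M/(2\kappa)\}\le q\le\max\{1,M/\kappa\},\qquad N>M,\qquad\kappa N>M^2.$$

These imply $1<X\le2\Psi^2/M^2$. Minimality of $J$ gives $X\le Jm\le4X$ and $J\le1+\log_2X$. Using $N\le M^2$, we obtain

$$\frac B{mq}\le49MJ,\qquad b\le13M,\qquad\frac{Jmq\Theta h}G=\frac{Jmq}{2M}\le\frac{2N}{M^2}\le2.$$

The bracket is thus $\mathcal O(MJ)$, and $J=\mathcal O(\log(1+\Psi/M))$. ∎

## Appendix III. Proof of Theorem 2

Apart from the problem constants and those in (2), notation in this appendix is local. Euclidean norms are written $|\cdot|$, and $C$ denotes a universal constant.

### A. The hard instance

Fix a nondecreasing $C^\infty$ function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$ and $\Gamma'\le2$. Set

$$\rho=2^{10},\qquad A=2^{15},\qquad\ell=2^{20},\qquad\Lambda=\ell+10.$$

The construction takes integers $T\ge2$, $J\ge1$, $\tau\ge1$ and $p\ge4\rho^J$, and a large dimension $d$. Put

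$$m=\sum_{j=0}^{J-1}\rho^j,\qquad k=\tau^2J\rho^J,\qquad\nu=pk,\qquad\delta_j^2=\frac{\rho^{-j}}J.$$

There are $\nu$ components, with arbitrary probabilities $\pi_i\ge1/(2\nu)$.

**Blocks.** Let $\mathbb S$ be the unit sphere of $\bigoplus_{s=2-m}^T\mathbb R^d$, with points $y=(y_s)$. At stage $t\in[T]$, block $s$ is *active* if its age $t-s$ lies in $\{0,\dots,m-1\}$.

Split these ages, in increasing order, into consecutive runs of lengths $1,\rho,\dots,\rho^{J-1}$. Let $j(a)\in\{0,\dots,J-1\}$ be the run containing age $a$. Then

$$\sum_{a=0}^{m-1}\delta_{j(a)}^2=1.\tag{7}$$

In sums over active blocks, $j$ stands for $j(t-s)$.

In each block choose an independent, uniformly random orthonormal family $\mu_{s,0},\dots,\mu_{s,J-1},g_{s,1},\dots,g_{s,k}$. We call the $\mu_{s,j}$ *digits*, and define

$$w_{s,e}^{(j)}=\tau g_{s,e}+\sum_{j'\ge j}\delta_{j'}\mu_{s,j'}.$$

Independently, choose injections $o_s:[k]\to[\nu]$, uniformly among all families whose images are disjoint whenever $0<|s-s'|<m$. Such families exist because $mk\le\nu$. Component $o_s(e)$ is an *owner* of block $s$.

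If $i=o_s(e)$ for a block $s$ active at stage $t$, put $X_{t,i}=w_{s,e}^{(j)}/(k\pi_i)$. Otherwise put $X_{t,i}=0$.

**Gates.** With $\psi(x)=\Gamma(2-4|x|)$, let

$$\Sigma_t(y)=\sum_{s\text{ active}}\delta_j^2\big[\psi(y_s/\delta_j-\mu_{s,j})+\psi(y_s/\delta_j+\mu_{s,j})\big],\qquad\gamma_t=\Gamma(2-4\Sigma_t).$$

The two bumps of a digit have disjoint supports. Also $\gamma_t=1$ if $\Sigma_t\le1/4$, and $\gamma_t=0$ if $\Sigma_t\ge1/2$.

**Clock.** Let $\mathbb H=\{z=(z',\eta):z'\in\mathbb R^d,\ \eta>0\}$ with the hyperbolic metric $|dz|^2/\eta^2$. Let $\xi_1,\dots,\xi_{T-1}$ be independent uniform unit vectors in $\mathbb R^d\times\{0\}$, and let $\xi_T=(0,-1)$. Define

$$u_1=0,\qquad u_{t+1}=u_t+2e^{-t\Lambda}\xi_t,\qquad\varphi_t(z)=-\log|z-u_t|-(t-1)\Lambda.$$

Then $\varphi_{T+1}<0$ everywhere. The triangle inequality gives the nesting property

$$\varphi_{t+1}\ge0\ \Longrightarrow\ \varphi_t\ge\Lambda-\log3>\ell+3.\tag{8}$$

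Introduce the cutoffs

$$\chi_t^1=\Gamma(\varphi_t),\quad\chi_t^2=\Gamma\Big(\frac{\varphi_t-1}\ell\Big),\quad\chi_t^3=\Gamma(\varphi_t-\ell-1),\quad\chi_t^4=\Gamma(\varphi_t-\ell-2),$$

except that $\chi_1^2:=1$ and $\chi_0^4:=1$. Superscripts here are labels. By (8), the cutoffs switch on one after another in lexicographic order. Put

$$W_t=2\log|z-u_t|,\qquad W=\sum_{t=1}^{T+1}(\chi_{t-1}^4-\chi_t^4)W_t,\qquad V=W-\log\eta,\qquad\zeta_t=\chi_t^3-\chi_{t+1}^1.$$

The components on $\mathbb H\times\mathbb S$ are

$$F_i(z,y)=V-\sum_{t=1}^T\zeta_t\,\gamma_t(y)\,(W+2t\Lambda)-A\sum_{t=1}^T(\chi_t^2-\chi_{t+1}^2)\langle y,X_{t,i}\rangle,\tag{9}$$

and $F=\sum_i\pi_iF_i$. The initial point has $z=(0,2)$ and any fixed $y$.

### B. Regularity and absence of stationary points

**Lemma 5.** *Every realization of (9) has the following properties.*

(a) *At every point,*
$$\|\operatorname{grad}F_i\|,\ \|\operatorname{Hess}F_i\|\le C\tau p,\qquad\mathbb E_i\|\operatorname{grad}F_i\|^2\le C\nu,\qquad\mathbb E_i\|\operatorname{Hess}F_i\|\le C\tau.$$

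(b) *The initial gap is at most $CT$.*

(c) *If $\varphi_T(z)<0$, then $\|\operatorname{grad}F(z,y)\|\ge1/4$.*

*Proof.* We first bound the three terms of (9).

*The clock.* For a function $\phi$ on $\mathbb H$, the conformal change of metric gives

$$\|\operatorname{grad}\phi\|=\eta|\nabla\phi|,\qquad\|\operatorname{Hess}\phi\|\le\eta^2|\nabla^2\phi|+3\eta|\nabla\phi|.$$

Since $\eta\le|z-u_t|$, the functions $\varphi_t$ and $\log\eta$ have gradient norm at most 1 and Hessian norm at most 4.

On the layer $\ell+2\le\varphi_t\le\ell+3$ we have $|u_{t+1}-u_t|\le\varrho|z-u_t|$ with $\varrho=2e^{-7}$. Hence on this layer

$$|W_{t+1}-W_t|\le4\varrho,\qquad\|\operatorname{grad}(W_{t+1}-W_t)\|=\frac{2\eta|u_{t+1}-u_t|}{|z-u_t||z-u_{t+1}|}\le2\varrho.$$

There $W=W_t+\chi_t^4(W_{t+1}-W_t)$, and off these layers $W$ locally equals a single $W_t$. So $W$ and $V$ have gradient and Hessian bounded by $C$.

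For $t\le T$ the point $u_t$ lies on the boundary, and direct computation gives $\|\operatorname{grad}(W_t-\log\eta)\|=1$. Therefore

$$\|\operatorname{grad}V\|\ge1-10\varrho\ge1/2\qquad\text{when }\varphi_T<0.\tag{10}$$

*The gates.* On the support of $\zeta_t$ we have $\varphi_t\ge\ell+1$ and $\varphi_{t+1}\le1$. By (8), these supports are disjoint, and $\chi_t^2-\chi_{t+1}^2=1$ on the $t$-th.

On that support, $W$ is a convex combination of $W_t$ and $W_{t+1}$. Whichever of $|z-u_t|$ and $|z-u_{t+1}|$ enters with positive weight lies in $[e^{-1-t\Lambda},e^{10-t\Lambda}]$. Hence $|W+2t\Lambda|\le20$ there.

By (7), $|\nabla\Sigma_t|\le8$, and so $|\nabla\gamma_t|\le64$. The Euclidean Hessian of $\Sigma_t$ is block diagonal with bounded blocks. It follows that the second term of (9) has value, gradient and Hessian bounded by $C$.

*The noise.* Since $|w_{s,e}^{(j)}|\le2\tau$ and $\tau^2m\le k$,

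$$|X_{t,i}|\le4\tau p,\qquad\mathbb E_i|X_{t,i}|^2\le8\tau^2m\nu/k\le8\nu.$$

Orthonormality, Cauchy–Schwarz and (7) give

$$\mathbb E_i|\langle y,X_{t,i}\rangle|\le\sum_{s\text{ active}}|y_s|\Big(2\delta_j+\frac\tau{\sqrt k}\Big)\le2+\tau\sqrt{m/k}\le3.$$

Between consecutive stages, one block becomes active, one becomes inactive, and one passes from run $j$ to run $j+1$ for each $j<J-1$. Consequently

$$\mathbb E_i|X_{t,i}-X_{t-1,i}|\le4\tau+\sum_j\delta_j\le6\tau.$$

Near any point, the last sum in (9) equals

$$\langle y,X_{t-1,i}\rangle+\chi_t^2\langle y,X_{t,i}-X_{t-1,i}\rangle\tag{11}$$

for some $2\le t\le T$. On the sphere, $\operatorname{Hess}\langle y,X\rangle=-\langle y,X\rangle\,\mathrm{Id}$. The Hessian of (11) therefore has norm at most $|\langle y,X_{t-1,i}\rangle|+C|X_{t,i}-X_{t-1,i}|$. Its gradient has norm at most $C(|X_{t-1,i}|+|X_{t,i}|)$. This proves (a).

*Proof of (b).* Every $W_t$ with positive weight is at least $-2T\Lambda$ and at least $2\log\eta$. Hence $V\ge W/2\ge-T\Lambda$, while $V=\log2$ initially.

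Put $\bar X_t=\mathbb E_iX_{t,i}$ and $\bar\mu_t=\sum_{s\text{ active}}\delta_j\mu_{s,j}$. Then $|\bar\mu_t|=1$ and

$$|\bar X_t-\bar\mu_t|^2\le\frac1{\rho-1}+\frac{m\tau^2}k\le\frac2{\rho-1}<\frac1{256}.\tag{12}$$

So the other two terms of $F$ are bounded by $C$, and (b) follows.

*Proof of (c).* Suppose first that $z\in\operatorname{supp}\zeta_t$ and $\Sigma_t(y)\le1/2$ for some $t$. The active blocks with $\min_\pm|y_s\pm\delta_j\mu_{s,j}|>\delta_j/4$ then carry at least half of the weight in (7). Thus $\min_\pm|y\pm\bar\mu_t|^2\ge1/32$, which gives $1-\langle y,\bar\mu_t\rangle^2\ge1/64$.

By (12), the projection of $\bar X_t$ onto $T_y\mathbb S$ has norm at least $1/8-1/16$. The gradient of $F$ in $y$ therefore has norm at least $A/16-20\cdot64>1$.

In the remaining case, the second term of (9) vanishes near $(z,y)$. By (10), (11) and $|\bar X_t|\le2$, the gradient in $z$ has norm at least $1/2-8A/\ell=1/4$. ∎

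### C. The cost of advancing the clock

**Lemma 6.** *If $d$ is large enough in terms of $T,J,\tau,p$, any algorithm making at most $Q=(T-1)\tau^2pJ/528$ calls outputs a point with $\varphi_T<0$ with probability at least $1/2$.*

*Proof.* Fix the algorithm's random seed. We run it in an auxiliary game that exposes the instance gradually, and then compare the game with the true oracle.

*The game.* The stage $t$ starts at 1. At stage $t$, the vectors $\xi_1,\dots,\xi_{t-1}$ are exposed, as are the digits $\mu_{s,j'}$ with $s$ active and $j'<j(t-s)$. Exposure is permanent. Let $k_s$ be the number of owners of block $s$ exposed so far. A query to component $i$ is processed in four steps.

1. For every $s\le t$, expose whether $i=o_s(e)$ for some $e$. If so, expose $e$ and $w_{s,e}^{(0)}$.
2. Answer using the *masked* function. It is obtained from (9) by setting to zero all cutoffs of index greater than $t$ and all bumps of unexposed digits.
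3. Expose every digit $\mu_{s,j'}$ with $k_s\delta_{j'}^2>\tau^2/4$.
4. Increase $t$ by one, repeatedly, while $t<T$ and one of the following holds:
   - (i) the active blocks whose digit $\mu_{s,j(t-s)}$ is exposed carry weight more than $1/4$ in (7);
   - (ii) at least $\nu/4$ queries have been made in stages $t-m+1,\dots,t$.

The game stops if $t$ reaches $T$.

The answers depend only on exposed data. Indeed, step 1 and the exposed digits determine $X_{t',i}$ for all $t'\le t$. Since (i) fails when a query is made, the masked $\gamma_t$ is identically 1. The unexposed point $u_{t+1}$ enters $W$ only where $\chi_t^4>0$. There the masked $\zeta_t$ equals 1, so $W$ cancels from (9).

*Agreement with the true oracle.* Call a query point or the output *good* if, when it is chosen, $\varphi_{t+1}(z)<0$ and $\min_\pm|y_s/\delta_{j'}\pm\mu_{s,j'}|>1/2$ for every unexposed digit. By (8), the masked and true functions agree near a good point.

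If $|x-\mu|\le1/2$ and $|\mu|=1$, then $\langle x/|x|,\mu\rangle\ge\sqrt3/2$. Given the history, $\xi_t$ is uniform. Chebyshev's inequality thus bounds the probability of $\varphi_{t+1}(z)\ge0$ by $4/(3d)$.

For an unexposed digit $\mu=\mu_{s,j'}$, let $E$ be the span of the exposed vectors of block $s$. Write a unit vector of $E$ as $\sum_e\alpha_ew_{s,e}^{(0)}$ plus a combination of exposed digits. Then $\tau^2\sum_e\alpha_e^2\le1$, and its inner product with $\mu$ is $\delta_{j'}\sum_e\alpha_e$. So the projection of $\mu$ onto $E$ has norm at most $\delta_{j'}\sqrt{k_s}/\tau\le1/2$.

Each exposed vector is a fixed linear combination of the orthonormal family, selected using earlier exposed data and independent randomness. Hence the conditional law of the family is invariant under orthogonal maps that fix $E$ pointwise. The component of $\mu$ in $E^\perp$ is therefore isotropic. Its inner product with a given unit vector exceeds $1/4$ in absolute value with probability at most $16/(d-k-J)$.

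Since $1/2+1/4<\sqrt3/2$, a union bound over queries and digits applies. For large $d$, with probability at least $3/4$, all points chosen before the game stops are good.

*Counting stages.* Consider a query and a block $s$ active at that time. Condition on the history and on all $o_{s'}$ with $s'\ne s$. Then $o_s$ is a uniform injection into a set of at least $\nu-2mk\ge\nu/2$ components, subject to the earlier answers about block $s$. Because (ii) fails, those answers concern fewer than $\nu/4$ components. The query therefore exposes a new owner of $s$ with probability at most $4k/\nu=4/p$.

The current digit of an active block can be exposed only in step 3. So if stage $t$ ends by rule (i), then at that moment

$$\sum_{s\text{ active}}k_s\,\delta_{j(t-s)}^4>\frac{\tau^2}{16}.\tag{13}$$

An owner exposed when its block has age $a$ contributes to the left sides of (13), summed over all stages, at most

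$$\sum_{j\ge j(a)}\rho^j\delta_j^4=\frac1J\sum_{j\ge j(a)}\delta_j^2\le\frac{2\delta_{j(a)}^2}J.$$

By (7), one query contributes at most $8/(pJ)$ in expectation. The expected number of stages ended by (i) is thus at most $128Q/(\tau^2pJ)$.

Each query is counted in at most $m$ of the windows in (ii). So at most $4mQ/\nu\le4Q/(\tau^2pJ)$ stages end by (ii). By Markov's inequality, the game reaches $T$ with probability at most

$$\frac{132\,Q}{(T-1)\tau^2pJ}=\frac14.$$

With probability at least $1/2$, the game stays below $T$ and all its points are good. It then coincides with the true run, and its output satisfies $\varphi_T<0$ by (8). ∎

### D. Completion of the proof

For finite $n\ge\nu$, split $[n]$ into $\nu$ groups whose sizes differ by at most one, and give all members of a group the same function. This yields $\pi_i\ge1/(2\nu)$. In the online setting take $\pi_i=1/\nu$. Letting the algorithm choose $i$ only makes it stronger.

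*Choice of parameters.* Let $K=\min\{\Psi,G/\epsilon\}$ and $X=\Psi/K$. From (2) and $\sigma\le G$,

$$K\ge\sqrt N,\qquad1\le X\le\min\{K,\sqrt\kappa\},\qquad\max\{K,K^2/\kappa\}\le N/X.$$

Let $J\ge1$ be the largest integer with $J\rho^J\le\rho\sqrt X$. For a small universal $c_1$, put

$$p=\lfloor\min\{c_1K,4\rho\kappa\}\rfloor,\qquad\tau=\lfloor c_1K/p\rfloor.$$

If $C_0$ is large in terms of $c_1$, then $c_1\sqrt K\ge4\rho$, and so $p\ge4\rho^J$. We also have

$$c_1K/2\le\tau p\le c_1K,\qquad\tau^2p\le(c_1K)^2/p\le2c_1N/X.$$

Together with the choice of $J$, these give

$$\nu\le2c_1\rho N,\qquad\tau pJ\asymp K(1+\log X)\ge\frac G\epsilon\log\Big(1+\frac{\epsilon\Psi}G\Big).\tag{14}$$

*Scaling.* Let $C$ be the constant of Lemma 5. Multiply the metric by $r^2$, and set

$$r=\frac{128\rho C\epsilon\tau}L,\qquad f_i=32\epsilon rF_i,\qquad T=\Big\lfloor\frac\Delta{32C\epsilon r}\Big\rfloor.$$

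Suppose $T\ge2$. Gradient norms are multiplied by $32\epsilon$, and Hessian norms by $32\epsilon/r$. Lemma 5(a) gives

$$\mathbb E_i\|\operatorname{Hess}f_i\|\le L,\qquad\|\operatorname{Hess}f_i\|\le\frac{pL}{4\rho}\le\kappa L\le H.$$

Integration along geodesics yields items 3–5 of Assumption 1. For small $c_1$, Lemma 5(a) and (14) also give items 1 and 2, and $\nu\le n$. Item 6 holds with $\theta=0$, and the gap is at most $\Delta$.

By Lemmas 5(c) and 6, an algorithm with at most

$$Q=\frac{(T-1)\tau^2pJ}{528}\asymp\frac{L\Delta}{\epsilon^2}\,\tau pJ$$

calls leaves gradient norm at least $8\epsilon$ with probability at least $1/2$. By (14), $Q$ is at least a constant multiple of the second term of Theorem 2.

If instead $T<2$, then $L\Delta/\epsilon^2=\mathcal O(\tau)$. That second term is then $\mathcal O(\tau^2pJ)=\mathcal O(N)$, and the next instance covers it.

*The term $N$.* Now take $\nu=\lfloor N/48^2\rfloor$ and independent uniform signs $s_i$. On $\mathbb R^\nu$, starting from the origin, let

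$$f_i(x)=\frac{(24\epsilon)^2}L\sqrt{1+\Big|\frac{Lx}{24\epsilon}\Big|^2}-\frac{12\epsilon}{\pi_i\sqrt\nu}\,s_ix_i.$$

Each Hessian has norm at most $L$, and each gradient has norm at most $48\epsilon\sqrt\nu\le\sigma\le G$. Since $f\ge0$, the gap is at most $576\epsilon^2/L\le\Delta$.

After at most $Q=\nu/2$ calls, at least $\nu/2$ signs are unseen and remain uniform. Reversing all of them changes $\nabla f$ at the output by at least $12\sqrt2\,\epsilon$. So the gradient norm is again at least $8\epsilon$ with probability at least $1/2$.

*Expected number of calls.* For either family, suppose an algorithm makes at most $Q/4$ calls in expectation on every instance. It exceeds $Q$ calls with probability at most $1/4$. Applying the above to the algorithm truncated at $Q$ calls shows that its output has gradient norm at least $8\epsilon$ with probability at least $1/4$. Hence $\mathbb E\|\operatorname{grad}f\|\ge2\epsilon$ on some fixed instance.

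Choosing the family with the larger $Q$ proves Theorem 2. ∎
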